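# Reconstruction Implies Denoising: Near-Optimal Autoencoders Remove Gaussian Noise without a Signal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as FedOAED train an autoencoder to reproduce noisy vectors and then use its output as a denoiser. The sharp theory behind this practice is asymptotic and assumes a stationary ergodic signal. We give a finite-dimensional theory for standard Gaussian noise on $\mathbb R^d$ that assumes no structure in the signal.

Fix $\tau>1$ and any signal law with finite second moment. If an autoencoder's rate-penalised reconstruction loss is within $\Delta$ of optimal, its squared error is at most $1+\tau$ times the Bayes risk at noise level $\tau$, plus $2\tau^2\Delta/(\tau-1)$. Dithering its inputs and averaging its outputs lowers the factor $1+\tau$ to $1$. When rate is measured by Kolmogorov complexity, both bounds hold at every individual signal of norm at most $2^d$ and against every computable denoiser, with $\Delta$ replaced by that denoiser's program length plus $O(\log d)$.

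For signals of bounded power and a wide enough bit bottleneck, plain squared-error training to within $o(\sqrt d)$ of the optimum yields the Bayes risk up to $o(d)$. This tolerance cannot be improved. We do not address the cost of training.

## 1 Introduction

Learning systems often have to clean vectors of which no clean example exists. A recent instance is the federated method FedOAED (Howlader et al., 2025). Each client trains an autoencoder on noisy snapshots of its own parameters and mixes the reconstruction back into its model. The accompanying convergence theorem treats the reconstruction as an arbitrary bounded perturbation, so it leaves the premise of the method open. Why should a network trained to reproduce a noisy input remove the noise, and how much can it remove?

There are two classical answers. Description-length bounds control the error by the number of bits needed to describe the signal (Barron and Cover, 1991). They give nothing once that number is comparable to the dimension. Donoho (2002) showed instead that ideal compression of noisy data asymptotically incurs twice the Bayes risk, but he assumed a stationary ergodic signal. Network parameters need not be cheap to describe, and they do not form a stationary sequence.

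We show that neither property is needed. The main idea is to reuse the autoencoder's output as a code for a second observation, in which the same noise vector has been stretched. In the difference of the two code lengths, the unknown correlation between output and noise cancels, and the denoising error remains. Our contributions are as follows.

- **Every signal law.** For Gaussian noise and signals with finite second moment, we prove a dimension-free form of Donoho's factor two. It holds for any nearly optimal rate-penalised autoencoder and compares with the Bayes risk at a slightly larger noise level. A small dither turns the factor into one (Theorem 5.4).
- **Every individual signal.** The minimum-description-length autoencoder obeys the same bounds at each signal of norm at most $2^d$, against every computable denoiser. The penalty is the complexity of the competing *denoiser*, however complex the signal is (Theorem 5.6).
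- **Squared error alone.** For signals of bounded power, a nearly optimal autoencoder with a wide enough bit bottleneck yields a nearly Bayes-optimal denoiser. Convex mixing with a small weight, as in FedOAED, also provably helps. An excess training loss of $o(\sqrt d)$ is always sufficient, whereas an excess of order $\sqrt d$ can put the Bayes risk out of reach (Theorem 5.7 and Proposition 5.8).
- **Discrete noise.** For positive, identifiable channels on finite alphabets, the same tolerance makes the reconstruction as accurate as a posterior sample, for every source (Theorem 5.9).

## 2 Related Work

**Denoising by compression.** Natarajan (1995) proposed filtering by lossy compression, and Wallace (1996) argued that minimum-message-length estimates resemble posterior samples. The closest predecessor of this paper is Donoho (2002). Weissman and Ordentlich (2005) treated discrete additive noise and reached the Bayes risk by post-processing empirical counts. Song et al. (2025) treated general discrete channels under a mixing condition. These three works are asymptotic and assume stationary ergodic sources. The latter two tolerate a redundancy of $o(d)$. Our Theorem 5.4 does too, whereas Theorem 5.9 requires $o(\sqrt d)$ in exchange for covering all sources.

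**Description-length bounds.** The finite-sample bounds of Barron and Cover (1991), Leung and Barron (2006) and Zafari et al. (2025) grow with the code length of the signal or of its model. Our subtraction of a second code length is in the spirit of Catoni's (2007) localisation. Vereshchagin and Vitányi (2010) developed rate-distortion theory for individual objects and proposed it for denoising. Lemma A.4 adapts their covering argument.

**Self-supervised denoising.** Denoising and contractive autoencoders learn the score function because their objectives are designed to do so (Vincent, 2011; Alain and Bengio, 2014). Tachella and Davies (2026) survey related methods, and Yan et al. (2026) analyse denoising autoencoders on manifolds. In this paper the training target always equals the input. Variational autoencoders have been used in that way by Prakash et al. (2021).

**Likelihood and estimation error.** Lemma A.2 is a one-step form of the identities of Guo et al. (2005) and Verdú (2010). These identities, like empirical Bayes theory (Jiang and Zhang, 2009), control the exact posterior mean under a fitted prior. We control the autoencoder's own output, which may be far from that mean.

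## 3 Preliminaries

Logarithms are natural and lengths are in nats. Let $Z\sim N(0,I_d)$ and write $Y_t=X+\sqrt t\,Z$. The observation is $Y=Y_1$, and other noise levels follow by scaling. Define

$$r_t(f;x)=\mathbb E\|f(x+\sqrt tZ)-x\|^2,\qquad \operatorname{mmse}(t)=\inf_f\mathbb E\,r_t(f;X),\qquad I(t)=I(X;Y_t).$$

An *autoencoder* is a Markov kernel $Q(\cdot\mid y)$ on $\mathbb R^d$ together with a measure $\nu$ of total mass at most one. Its output $A(y)$ is a draw from $Q(\cdot\mid y)$. For a parameter $\tau>1$, its loss on input $y$ is

$$\mathcal L(y)=\frac{\mathbb E\|y-A(y)\|^2}{2\tau}+\mathrm{KL}\bigl(Q(\cdot\mid y)\,\|\,\nu\bigr).\tag{1}$$

For a deterministic autoencoder with a prefix code, take $\nu(a)=e^{-\mathrm{length}(a)}$. The second term is then the code length. If the decoder is fitted to $y$ itself, this length includes its weights. For a variational autoencoder, the second term is at most the usual latent KL penalty, by data processing.

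## 4 Denoising Algorithms

**Direct and dithered output.** The simplest estimate is $A(Y)$. The *dithered* estimate is

$$\bar A(y)=\mathbb E\,A\bigl(y+\sqrt{\tau-1}\,\xi\bigr),\qquad \xi\sim N(0,I_d).$$

In that case training also uses dithered inputs, and each input is its own target.

**Minimum description length.** For rational $\tau$, let $K(\cdot)$ denote prefix Kolmogorov complexity given $(d,\tau)$. The ideal self-trained autoencoder is

$$A(y)=\arg\min_{a\in\mathbb Q^d}\Bigl\{\frac{\|y-a\|^2}{2\tau}+K(a)\Bigr\},\tag{2}$$

with ties broken in a fixed order. A *computable denoiser* is a map $f(y)=F(\lfloor 2^ny\rfloor)$, where $n\in\mathbb N$ and $F:\mathbb Z^d\to\mathbb Q^d$ is total and computable. We write $K(f)$ for the length of a shortest program for $(n,F)$.

**Fixed bottleneck.** Here $A$ is deterministic, takes at most $e^{Rd}$ values, and is trained on $D(A)=\mathbb E\|Y-A(Y)\|^2$ alone. There is no rate penalty and no dither in training. Let $D^*$ be the infimum of $D$ over such maps.

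> **Algorithm 1: Normalised residual mixing**
> 1. Perturb the input: $\tilde y=y+\eta\xi$ with $\xi\sim N(0,I_d)$.
> 2. Compute $v(\tilde y)=\dfrac{A(\tilde y)-\tilde y}{\max\{\|A(\tilde y)-\tilde y\|^2/d,\ e^{-2R}\}}$.
> 3. Return $\widehat X(y)=y+\mathbb E_\xi\,v(y+\eta\xi)$.

Like FedOAED's confidence factor, the weight on the residual falls as the reconstruction error grows. Unlike that factor, it may exceed one. Since $\|v\|\le e^R\sqrt d$, replacing the expectation by an average of $n$ draws adds at most $e^{2R}d/n$ to the risk.

## 5 Risk Analysis

The proofs are in Appendix A.

### 5.1 Setting and Assumptions

**Assumption 5.1 (Signal).** $X$ is independent of $Z$, and $\mathbb E\|X\|^2<\infty$.

For example, suppose that the gradient noise of SGD is isotropic, Gaussian and independent of the past. Then each snapshot is a noise-free step $X$ plus Gaussian noise, whatever the loss function.

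**Assumption 5.2 ($\Delta$-accurate training at variance $t$).**

$$\mathbb E\,\mathcal L(Y_t)\le \frac{td}{2\tau}+I(t)+\Delta .$$

Posterior sampling, with $\nu$ equal to the law of $X$, meets this with $\Delta=0$. Hence every autoencoder within $\Delta$ of the optimal loss satisfies it.

Deterministic codes lose little. The strong functional representation lemma (Li and El Gamal, 2018) writes a posterior sample as $g(Y_t,U)$, with $U$ independent of $Y_t$ and

$$H(g(Y_t,U)\mid U)\le I(t)+\log(1+I(t))+4.$$

Fixing a good value of $U$ gives a deterministic autoencoder with $\Delta=\log(1+I(t))+4$.

**Assumption 5.3 (Fixed bottleneck).** We have $\|X\|^2\le Bd$ almost surely, where $B>0$ and $R>\frac12\log(1+B)$. The map $A$ takes at most $e^{Rd}$ values, and $D(A)\le D^*+\Delta$ for some $\Delta\in[\log d,\sqrt d]$.

### 5.2 Main Results

**Theorem 5.4 (Every signal law).** Let Assumption 5.1 hold and let $\tau>1$.

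(a) If Assumption 5.2 holds at $t=1$, then
$$\mathbb E\|A(Y)-X\|^2\le(1+\tau)\operatorname{mmse}(\tau^2)+\frac{2\tau^2}{\tau-1}\Delta .$$

(b) If Assumption 5.2 holds at $t=\tau$, then
$$\mathbb E\|\bar A(Y)-X\|^2\le\operatorname{mmse}(\tau^2)+\frac{2\tau^2}{\tau-1}\Delta .$$

Neither bound involves $d$. Both leading factors are optimal as $\tau\downarrow1$, because a posterior sample has risk $2\operatorname{mmse}(1)$ and no estimator beats $\operatorname{mmse}(1)$.

**Corollary 5.5 (Same noise level).** If $1\le\Delta\le\sqrt d$ and $\tau=1+\sqrt\Delta\,d^{-3/4}$, the two risks are at most $2\operatorname{mmse}(1)+Cd^{3/4}\sqrt\Delta$ and $\operatorname{mmse}(1)+Cd^{3/4}\sqrt\Delta$, respectively. The constant $C$ is absolute.

**Theorem 5.6 (Every individual signal).** Let $d\ge2$, let $\tau\in(1,2]$ be rational, and let $A$ be given by (2). For every $x$ with $\|x\|\le2^d$ and every computable denoiser $f$,

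$$r_1(A;x)\le(1+\tau)\,r_{\tau^2}(f;x)+\frac{2\tau^2}{\tau-1}\bigl(K(f)+C\log d\bigr),$$

$$r_1(\bar A;x)\le r_{\tau^2}(f;x)+\frac{2\tau^2}{\tau-1}\bigl(K(f)+C\log d\bigr).$$

The constant $C$ depends only on the universal machine.

A constant $f$ gives a bound of the Barron–Cover type. The competitor may also be a thresholding rule, or a network trained on the clean vector $x$, and it is charged only for its own description.

**Theorem 5.7 (Squared-error training).** Let Assumptions 5.1 and 5.3 hold. Put $\mathcal E=d^{3/4}\sqrt\Delta$ and $\eta^2=\sqrt\Delta\,d^{-3/4}$. There are $C$ and $d_0$, depending only on $B$ and $R$, such that the following hold for $d\ge d_0$.

(a) Algorithm 1 satisfies $\mathbb E\|\widehat X(Y)-X\|^2\le\operatorname{mmse}(1)+C\mathcal E$.

(b) For every $\lambda\in[0,1]$,
$$\mathbb E\|(1-\lambda)Y+\lambda A(Y)-X\|^2\le d-\lambda e^{-2R}\bigl[2(d-\operatorname{mmse}(1))-\lambda(1+B)d\bigr]+C\sqrt{d\,\mathcal E}.$$

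Both remainders are $o(d)$ when $\Delta=o(\sqrt d)$. By Tweedie's formula, part (a) says that $\widehat X(Y)-Y$ is within $C\mathcal E$, in mean square, of the score of $Y$. Nearly optimal $k$-means with this many centres therefore learns the score function.

For part (b), note that $\operatorname{mmse}(1)\le Bd/(1+B)$. So any $\lambda\le(1+B)^{-2}$ secures a fraction $\lambda e^{-2R}$ of the best possible improvement, up to the remainder.

**Proposition 5.8 (The tolerance is sharp).** Fix $B$ and $R$ as in Assumption 5.3. There is $c_0>0$ such that, for each $\varepsilon>0$, some $C_\varepsilon$ and all large $d$, one autoencoder $A_0$ with at most $e^{Rd}$ values has the following property. For every estimator $g$, including any built from $A_0$, there is a signal law with $\|X\|^2=Bd$ for which

$$D(A_0)\le D^*+C_\varepsilon\sqrt d,\qquad\operatorname{mmse}(1)\le\varepsilon d,\qquad\mathbb E\|g(Y)-X\|^2\ge c_0d .$$

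**Theorem 5.9 (Discrete noise).** Let $W$ be a channel from a finite alphabet $\mathcal X$ to a finite alphabet, with positive entries and linearly independent rows. Let $X\in\mathcal X^d$ have any law, where $d\ge2$, and let $Y$ be its image under $W^{\otimes d}$. Suppose that an autoencoder with outputs $A=A(Y)\in\mathcal X^d$ satisfies

$$\mathbb E\Bigl[-\sum_i\log W(Y_i\mid A_i)+\mathrm{KL}(Q(\cdot\mid Y)\|\nu)\Bigr]\le H(Y)+\Delta,\qquad1\le\Delta\le\sqrt d .$$

Let $X'$ be a fresh sample from the posterior of $X$ given $Y$. For every loss $\ell:\mathcal X^2\to[0,1]$,

$$\Bigl|\frac1d\sum_i\mathbb E\,\ell(X_i,A_i)-\frac1d\sum_i\mathbb E\,\ell(X_i,X_i')\Bigr|\le C_W\bigl(\Delta/\sqrt d\bigr)^{1/4}.$$

Here $H(Y)$ is the minimum of the training loss, attained by posterior sampling.

## 6 Conclusion and Future Work

Under Gaussian noise, nearly optimal reconstruction forces nearly optimal denoising, without any model of the signal. Donoho's factor two holds in finite dimension and for individual signals, and a small dither removes it.

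**Limitations and future work.** Training accuracy is measured against all autoencoders of the given type, and we do not show that a particular network reaches it. The rule (2) is not computable, and the codebooks of Theorem 5.7 are exponentially large and are judged by their population loss. The bottleneck is measured in bits, whereas FedOAED limits the latent dimension. Our results concern one denoising step, so they do not give a faster federated convergence rate. A version of Theorem 5.6 for efficiently trainable classes remains open.

## Appendix A: Proofs

### A.1 Basic Notation

Let $\gamma_t$ be the density of $N(0,tI_d)$, and put $\kappa=(\tau-1)/(2\tau^2)$. For $q\ge0$ with $\int q\le1$, define

$$G_t(x;q)=\mathbb E\log\frac{\gamma_t(\sqrt tZ)}{q(x+\sqrt tZ)}\ \ge 0 .$$

The constants $c,C>0$ may change from line to line. We use three standard facts.

- **(F1)** $\mathbb E\,G_t(X;q)\ge I(t)$, with equality when $q$ is the density of $Y_t$.
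- **(F2)** For a probability measure $\mu$, we have $\mathrm{KL}(\mu\|\nu)\ge\int h\,d\mu-\log\int e^h\,d\nu$ (Donsker–Varadhan).
- **(F3)** Realise $Y_t-X$ as a Brownian motion in $t$. For $t<t'$ and $\alpha=t/t'$, the law of $Y_t$ given $(X,Y_{t'})$ is $N\bigl(\alpha Y_{t'}+(1-\alpha)X,\ t(1-\alpha)I_d\bigr)$.

For Theorem 5.6 we use the universal density

$$m=\sum_{\mathsf b}e^{-K(\mathsf b)}\,\frac{\mathbf 1_{\mathsf b}}{\operatorname{vol}(\mathsf b)},$$

where $\mathsf b$ ranges over half-open rational boxes. It satisfies $\int m\le1$, and it is the increasing limit of a computable sequence of rational step functions $m_n$.

Suppose that $\int q\le1$ and that a program of length $k$ approximates $q$ from below in this way. Then $q$ is a mixture of uniform densities on boxes, with lower semicomputable weights. The coding theorem (Li and Vitányi, 2008, §4.3) bounds the weight of each box $\mathsf b$ by $e^{k+C-K(\mathsf b)}$. Hence

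$$q\le e^{k+C}\,m .\tag{3}$$

### A.2 Auxiliary Lemmas

**Lemma A.1 (Stretching the noise).** Fix $x$ and any autoencoder, and let $Y=x+Z$. Put $\widehat A=A(Y)$ if $t=1$, and $\widehat A=\bar A(Y)$ if $t=\tau$. In both cases, if $\mathbb E\,\mathcal L(x+\sqrt tZ)<\infty$, then

$$\kappa\,\mathbb E\|\widehat A-x\|^2\le\mathbb E\,\mathcal L(x+\sqrt tZ)-\frac{td}{2\tau}-G_{\tau^2}(x;\nu*\gamma_{\tau^2}).$$

*Proof.* Let $\beta=\sqrt{t-1}$, $\widetilde Y=Y+\beta\xi$ and $A\sim Q(\cdot\mid\widetilde Y)$. Let $\bar Q$ be the law of $A$ given $Y$, and let $\bar a$ be its mean. Put $V=\mathbb E\|A-\bar a\|^2$ and $\bar k=\mathbb E\,\mathrm{KL}(\bar Q\|\nu)$. By the chain rule,

$$\mathbb E\,\mathrm{KL}(Q(\cdot\mid\widetilde Y)\|\nu)=\bar k+I(\xi;A\mid Y).$$

The last term is the expected divergence from $N(0,I_d)$ of the law of $\xi$ given $(A,Y)$. Applying (F2) with $h(\xi)=(\beta/\tau)\langle A-\bar a,\xi\rangle$ gives

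$$I(\xi;A\mid Y)\ge\frac\beta\tau\,\mathbb E\langle A-\bar a,\xi\rangle-\frac{\beta^2V}{2\tau^2}.$$

Since $\xi$ is independent of $\bar a$,

$$\mathbb E\|\widetilde Y-A\|^2=\mathbb E\|A-x\|^2-2\,\mathbb E\langle A-x,Z\rangle-2\beta\,\mathbb E\langle A-\bar a,\xi\rangle+td .$$

Combining the last three displays, the terms in $\xi$ cancel:

$$\mathbb E\,\mathcal L(\widetilde Y)-\frac{td}{2\tau}\ge\frac{\mathbb E\|A-x\|^2}{2\tau}-\frac{\mathbb E\langle A-x,Z\rangle}{\tau}+\bar k-\frac{\beta^2V}{2\tau^2}.\tag{4}$$

Next fix $Z$ and apply (F2) with $\mu=\bar Q$ and $h(a)=\log\gamma_{\tau^2}(x+\tau Z-a)$. This bounds $-\log(\nu*\gamma_{\tau^2})(x+\tau Z)$ by $\mathrm{KL}(\bar Q\|\nu)-\int h\,d\bar Q$. Add $\log\gamma_{\tau^2}(\tau Z)$ and take expectations:

$$G_{\tau^2}(x;\nu*\gamma_{\tau^2})\le\frac{\mathbb E\|A-x\|^2}{2\tau^2}-\frac{\mathbb E\langle A-x,Z\rangle}{\tau}+\bar k .\tag{5}$$

Subtracting (5) from (4) shows that the right side of the lemma is at least $\kappa\,\mathbb E\|A-x\|^2-\beta^2V/(2\tau^2)$. If $t=1$, then $\beta=0$. If $t=\tau$, this quantity equals $\kappa(\mathbb E\|A-x\|^2-V)=\kappa\,\mathbb E\|\bar A(Y)-x\|^2$. ∎

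**Lemma A.2 (A denoiser gives a code).** Let $t<t'$ and $\alpha=t/t'$, and define

$$q^f(y)=\int q(y')\,\gamma_{t(1-\alpha)}\bigl(y-\alpha y'-(1-\alpha)f(y')\bigr)\,dy' .$$

Then $G_t(x;q^f)\le G_{t'}(x;q)+\frac12\bigl(\frac1t-\frac1{t'}\bigr)\,r_{t'}(f;x)$.

*Proof.* By (F3) and the chain rule, the right side is the divergence of the law of $(Y_{t'},Y_t)$, given $X=x$, from the measure whose density is the integrand above. Passing to the second marginals cannot increase the divergence. ∎

**Lemma A.3 (Changing the noise level).** Let $0<t\le t'\le4t$.

(i) If $\|f(y)-y\|\le b\sqrt{td}$ for all $y$, then $|r_{t'}(f;x)-r_t(f;x)|\le C(1+b^2)(t'-t)d^{3/2}$.

(ii) $\operatorname{mmse}(t')\le\operatorname{mmse}(t)+C(t'-t)d^{3/2}+Ct$.

*Proof.* Differentiating the Gaussian density gives

$$\partial_u r_u(f;x)=\frac1{2u}\,\mathbb E\bigl[\|f(x+\sqrt uZ)-x\|^2(\|Z\|^2-d)\bigr].$$

For $u\in[t,t']$, the two factors have $L^2$ norms at most $C(1+b^2)td$ and $\sqrt{2d}$. This proves (i).

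For (ii), project the Bayes rule at variance $t$ onto the ball of radius $2\sqrt{td}$ about its input. When $\|Z\|\le2\sqrt d$, the ball contains $X$ and the error does not grow. Otherwise the squared error is at most $4t\|Z\|^2$, which contributes at most $Ct$ in expectation. Now apply (i). ∎

**Lemma A.4 (Two-part codes match the universal density).** Let $\mathcal L(y)$ be the minimum in (2). Under the conditions of Theorem 5.6, for $t\in\{1,\tau\}$,

$$\mathbb E\,\mathcal L(x+\sqrt tZ)\le\frac{td}{2\tau}+G_t(x;m)+C\log d .$$

*Proof.* **Step 1 (an enumerable cover).** Fix integers $1\le j\le d^2$ and $|k|\le Cd^2$. Put

$$g_j=(2\pi t)^{-d/2}e^{1-j},\qquad v_j=d^{-10}/g_j,\qquad E_k=\{m>e^{-k}\}.$$

Then $\operatorname{vol}(E_k)\le e^k$. We select balls of radius $\sqrt{2tj}$ in stages. At stage $n$, go through the first $n$ rational points $a$. For each one, compute to within $v_j/2$ the volume of the part of $\{m_n>e^{-k}\}$ that lies in the ball about $a$ and in no ball already selected. Select $a$ if the computed value exceeds $3v_j/2$.

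Each selection covers a new volume of at least $v_j$ in $E_k$, so there are at most $e^k/v_j$ selections. A selected centre is determined by $t,j,k$ and its position in the list. Therefore

$$K(a)\le k+\log g_j+C\log d .\tag{6}$$

By monotone convergence, the part of $E_k$ that is never covered meets each ball of this radius with rational centre in volume at most $2v_j$. By continuity, the same holds for the centre $x$.

**Step 2 (the typical case).** Let $y=x+\sqrt tZ$ and $\Lambda=\log(\gamma_t(y-x)/m(y))$. Markov's inequality gives $\mathbb P(\Lambda<-u)\le e^{-u}$. So outside an event of probability $Cd^{-6}$, we have $\|Z\|^2<2d^2$ and $m(y)\le d^{10}$. In that case also $m(y)\ge e^{-Cd^2}$, because the integer unit cube containing $y$ has complexity $O(d^2)$.

Let $j=\lfloor\|Z\|^2/2\rfloor+1$, and let $k$ be least with $y\in E_k$. Both lie in the ranges of Step 1. On the shell with index $j$, the density of $y$ is between $g_j/e$ and $g_j$. For each pair $(j,k)$, the probability that $y$ has these indices and is uncovered is therefore at most $2g_jv_j=2d^{-10}$.

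There are $O(d^4)$ pairs. So with probability at least $1-Cd^{-6}$, some selected centre $a$ satisfies $\|y-a\|^2\le\|y-x\|^2+2t$ and, by (6), $K(a)\le\Lambda+C\log d$. Then

$$\mathcal L(y)-\frac{\|y-x\|^2}{2\tau}-\Lambda\le C\log d .\tag{7}$$

**Step 3 (the remaining event).** Take $a$ to be $x$ rounded to $d^{-1}\mathbb Z^d$, so that $K(a)\le Cd^2$. The left side of (7) is then at most $Cd^2+\|y-x\|+\max(-\Lambda,0)$. Its integral over an event of probability $Cd^{-6}$ is $O(1)$. Finally, $\mathbb E\Lambda=G_t(x;m)$ and $\mathbb E\|y-x\|^2=td$. ∎

**Lemma A.5 (Optimal bottleneck distortion).** Let $\|X\|^2\le Bd$ and $R>\frac12\log(1+B)$. Let $p$ be the density of $Y$ and $h(Y)$ its differential entropy. Define

$$S(u)=\frac{e^{2u/d-2R}}{2\pi e},\qquad\iota(x)=-\mathbb E\log p(x+Z).$$

(i) Let $A$ take at most $e^{Rd}$ values, and put $s=S(h(Y))$. Then $e^{-2R}\le s\le(1+B)e^{-2R}<1$, and
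$$0\le\mathbb E\,\mathrm{KL}\bigl(\mathrm{law}(Y\mid A)\,\|\,N(A,sI_d)\bigr)\le\frac{D(A)}{2s}-\frac d2 .$$

(ii) For large $d$, we have $0\le\iota(X)\le Cd$ and $D^*\le d\,\mathbb E\,S(\iota(X))+C\log d$.

*Proof.* (i) The entropy $h(Y)$ lies between those of $N(0,I_d)$ and $N(0,(1+B)I_d)$, which gives the range of $s$. The expected divergence equals

$$\frac{D(A)}{2s}+\frac d2\log(2\pi s)-h(Y)+I(Y;A),$$

and $I(Y;A)\le Rd$.

(ii) **Step 1 (concentration).** For $\|x\|^2\le Bd$,

$$\|\nabla\log p(x+Z)\|\le\|Z\|+2\sqrt{Bd},\qquad 0\le-\log p(x+Z)\le C(d+\|Z\|^2).$$

The second bound gives the range of $\iota$. Let $w=\frac2d(-\log p(x+Z)-\iota(x))$. The Gaussian Poincaré inequality in $L^4$ gives $\mathbb Ew^4\le C/d^2$. Also $\mathbb Ee^{2|w|}\le C$ for large $d$. Hence $\mathbb Ee^w\le1+\mathbb E[w^2e^{|w|}]\le1+C/d$.

Define $\varrho(y)^2=d^{1+10/d}\,S(-\log p(y))$. Then $\varrho(y)^2\ge cd$, and

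$$\mathbb E\,\varrho(Y)^2\le d\,\mathbb E\,S(\iota(X))+C\log d,\qquad\bigl(2\pi e\,\varrho(y)^2/d\bigr)^{-d/2}=d^{-5}e^{Rd}p(y).\tag{8}$$

Say that a centre $a$ *covers* $y$ if $\|y-a\|\le\varrho(y)$.

**Step 2 (hitting the radius).** Write $Y=X+\mathsf W_1$ for a Brownian motion $\mathsf W$. For $u\in\{i/d^3:1\le i\le d^3\}$, let

$$H_u=\{\varrho(Y)^2-1\le\|\mathsf W_u\|^2\le\varrho(Y)^2\}.$$

With probability at least $1-Cd^{-4}$, all of the following hold:

- $p(Y)\ge d^{-4}\gamma_{1+B}(Y)$, by Markov's inequality;
- $\|Y\|^2\le(1+B+o(1))d$ and $\|\mathsf W_1\|^2\ge(1-o(1))d$;
- on the grid, $\|\mathsf W_u\|\le2\sqrt d$ and every increment has norm at most $2/d$.

The first two give $\varrho(Y)^2\le((1+B)e^{-2R}+o(1))d<\|\mathsf W_1\|^2$. By the third, $\|\mathsf W_u\|^2$ starts at zero and moves by at most one per grid step. So some $H_u$ occurs.

**Step 3 (greedy covering).** We always have $\gamma_u(z)\le(2\pi e\|z\|^2/d)^{-d/2}$. On $H_u$, (8) therefore gives $\gamma_u(\mathsf W_u)\le Cd^{-5}e^{Rd}p(Y)$. The centre $a_u=Y-\mathsf W_u$ is independent of $\mathsf W_u$. So for any measurable set $E$,

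$$\mathbb E\int_Ep(y)\,\mathbf 1\{a_u\text{ covers }y\}\,dy=\mathbb E\Bigl[\frac{p(Y)}{\gamma_u(\mathsf W_u)}\mathbf 1\{Y\in E,\ \|\mathsf W_u\|\le\varrho(Y)\}\Bigr]\ge cd^5e^{-Rd}\,\mathbb P(Y\in E,H_u).$$

Averaging over the grid, some centre covers a part of $E$ of probability at least $cd^2e^{-Rd}(\mathbb P(Y\in E)-Cd^{-4})$. Apply this $\lfloor e^{Rd}\rfloor-1$ times, each time to the set not yet covered. The uncovered probability falls to $O(d^{-4})$.

Add the origin as a last centre. By Cauchy–Schwarz, uncovered points contribute $O(1/d)$ to the distortion. Covered points contribute at most $\mathbb E\varrho(Y)^2$, and (8) finishes the proof. ∎

### A.3 Proofs of the Main Results

**Proof of Theorem 5.4.** Average Lemma A.1 over $X$. By Assumption 5.2 and (F1),

$$\kappa\,\mathbb E\|\widehat A-X\|^2\le I(t)-I(\tau^2)+\Delta .$$

Apply Lemma A.2 with $t'=\tau^2$, taking $q$ to be the density of $Y_{\tau^2}$ and $f$ the Bayes rule. With (F1), this gives

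$$I(t)-I(\tau^2)\le\tfrac12\bigl(t^{-1}-\tau^{-2}\bigr)\operatorname{mmse}(\tau^2).$$

The coefficient equals $(1+\tau)\kappa$ at $t=1$ and $\kappa$ at $t=\tau$. Divide by $\kappa$. ∎

**Proof of Corollary 5.5.** Here $\tau\le2$, and both $(\tau-1)d^{3/2}$ and $\Delta/(\tau-1)$ equal $d^{3/4}\sqrt\Delta$. Apply Lemma A.3(ii) with $t=1$ and $t'=\tau^2$, and use $\operatorname{mmse}(1)\le d$. ∎

**Proof of Theorem 5.6.** Take $\nu(a)=e^{-K(a)}$, so that (1) is the minimum in (2). Let $m^f$ be as in Lemma A.2 with $t'=\tau^2$. The Gaussian mixtures $\nu*\gamma_{\tau^2}$ and $m^f$ can be approximated from below by programs of lengths $O(1)$ and $K(f)+O(1)$. For $m^f$, this uses the fact that $f$ is constant on dyadic cubes. By (3) and Lemma A.2,

$$G_{\tau^2}(x;m)\le G_{\tau^2}(x;\nu*\gamma_{\tau^2})+C<\infty,$$

$$G_t(x;m)\le G_{\tau^2}(x;m)+\tfrac12\bigl(t^{-1}-\tau^{-2}\bigr)r_{\tau^2}(f;x)+K(f)+C .$$

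Combining these with Lemmas A.1 and A.4 gives

$$\kappa\,\mathbb E\|\widehat A-x\|^2\le\tfrac12\bigl(t^{-1}-\tau^{-2}\bigr)r_{\tau^2}(f;x)+K(f)+C\log d .$$

Divide by $\kappa$ as before. ∎

**Proof of Theorem 5.7.** A fixed bottleneck reconstructs different signals at different resolutions. We first split the signal law accordingly.

**Step 1 (splitting).** Let $J=\lfloor\iota(X)\rfloor$. It takes $O(d)$ values, so $H(J)\le C\log d$. Write $\mathbb E_j$ for expectation given $J=j$, and $h_j$ for the entropy of $Y$ given $J=j$. Put

$$s_j=S(h_j),\qquad\Delta_j=\frac{\mathbb E_j\|Y-A(Y)\|^2}{2s_j}-\frac d2 .$$

Lemma A.5(i), applied conditionally, gives $\Delta_j\ge0$ and $e^{-2R}\le s_j\le(1+B)e^{-2R}$.

The conditional density of $Y$ is at most $p/\mathbb P(J=j)$, so $h_j\ge j+\log\mathbb P(J=j)$. Using $e^u\ge1+u$, we get

$$\mathbb Es_J\ge\mathbb ES(\iota(X))-C(1+H(J))/d.$$

By Lemma A.5(ii), $2\,\mathbb E[s_J\Delta_J]=D(A)-d\,\mathbb Es_J\le C\Delta$. Thus

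$$\mathbb E\Delta_J\le C\Delta,\qquad D(A)\le(1+B)e^{-2R}d+C\Delta .\tag{9}$$

Put $\mathcal E_j=\mathcal E+\Delta_j/\eta^2$. Since $\Delta/\eta^2=\eta^2d^{3/2}=\mathcal E$, we have $\mathbb E\,\mathcal E_J\le C\mathcal E$.

**Step 2 (the averaged residual).** Fix $j$ and write $s=s_j$. With the Brownian coupling of (F3), let $X'=Y_{1-s}$ and $U=Y_{1-\eta^2}$. Then $U$ is an observation of $X'$ with noise variance $s-\eta^2$, and $Y$ is a dithered copy of $U$.

Apply Theorem 5.4(b), rescaled to this noise variance, with signal $X'$ and $\tau=s/(s-\eta^2)$. Let $\nu$ give mass $e^{-Rd}$ to each value of $A$. Given $J=j$, we have $I(X';Y)=h_j-\frac d2\log(2\pi es)=Rd$, so training is $\Delta_j$-accurate.

The theorem bounds $\mathbb E_j\|\mathbb E[A(Y)\mid U]-X'\|^2$ by the Bayes risk for $X'$ at variance $s^2/(s-\eta^2)$, plus $2s^2\Delta_j/\eta^2$. By Lemma A.3(ii), this exceeds the Bayes risk at variance $s-\eta^2$ by at most $C\mathcal E_j$. Orthogonality of the posterior mean gives

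$$\mathbb E_j\bigl\|\mathbb E[A(Y)\mid U]-\mathbb E_j[X'\mid U]\bigr\|^2\le C\mathcal E_j .$$

Let $\mu_j=\mathbb E_j[X\mid U]-U$, so that $\mathbb E_j\|\mu_j\|^2\le d$. By (F3), $\mathbb E_j[X'\mid U]-U=\frac{s-\eta^2}{1-\eta^2}\mu_j$. Since $\eta^4d\le1$,

$$\mathbb E_j\bigl\|\mathbb E[A(Y)-Y\mid U]-s\mu_j\bigr\|^2\le C\mathcal E_j .\tag{10}$$

**Step 3 (the normalisation estimates $s$).** Put

$$\rho=\frac{\|A(Y)-Y\|^2}{sd},\qquad\rho_0=\frac{e^{-2R}}s\in\Bigl[\frac1{1+B},1\Bigr],\qquad\varphi(\rho)=\rho-1-\log\rho.$$

Then

$$\Bigl\|v(Y)-\frac{A(Y)-Y}s\Bigr\|^2=\frac{d\rho}s\Bigl(\frac1{\max(\rho,\rho_0)}-1\Bigr)^2\le Cd\,\varphi(\rho).$$

If $Y$ had law $N(A,sI_d)$ given $A$, the density of $\rho$ would be proportional to $\rho^{-1}e^{-d\varphi(\rho)/2}$. Under that law, $\mathbb Ee^{d\varphi(\rho)/4}\le C$ by Stirling's formula. So (F2) and Lemma A.5(i) give $d\,\mathbb E_j\varphi(\rho)\le4\Delta_j+C$. With (10) and Jensen's inequality,

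$$\mathbb E_j\bigl\|\widehat X(U)-\mathbb E_j[X\mid U]\bigr\|^2=\mathbb E_j\bigl\|\mathbb E[v(Y)\mid U]-\mu_j\bigr\|^2\le C\mathcal E_j .$$

**Step 4 (part (a)).** The Bayes risk given $(U,J)$ is at most $\operatorname{mmse}(1)$. Orthogonality and averaging over $J$ give $\mathbb E\|\widehat X(U)-X\|^2\le\operatorname{mmse}(1)+C\mathcal E$. Since $\|\widehat X(y)-y\|\le e^R\sqrt d$, Lemma A.3(i) lets us replace $U$ by $Y$ at a cost of $C\eta^2d^{3/2}=C\mathcal E$.

**Step 5 (part (b)).** By (F3), $\mathbb E[U-X\mid X,Y]=(1-\eta^2)(Y-X)$. Also $Y-U$ is independent of $(X,U)$. So (10) gives

$$(1-\eta^2)\,\mathbb E_j\langle A(Y)-Y,Y-X\rangle=-\mathbb E_j\bigl\langle\mathbb E[A(Y)-Y\mid U],\mu_j\bigr\rangle\le-s_j\,\mathbb E_j\|\mu_j\|^2+C\sqrt{d\,\mathcal E_j}.$$

We have $\mathbb E\|\mu_J\|^2\ge(1-\eta^2)d-\operatorname{mmse}(1)$ and $s_j\ge e^{-2R}$. Hence

$$\mathbb E\langle A(Y)-Y,Y-X\rangle\le-e^{-2R}(d-\operatorname{mmse}(1))+C\sqrt{d\,\mathcal E}.$$

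The risk in (b) equals $d+2\lambda\,\mathbb E\langle A(Y)-Y,Y-X\rangle+\lambda^2D(A)$. Now apply (9). ∎

**Proof of Proposition 5.8.** We use the standard random-coding and resolvability arguments (cf. Han and Verdú, 1993). Let $P_0$ be uniform on $\{\pm\sqrt B\}^d$. Under $P_0$, let $p_0$ and $h_0$ be the density and entropy of $Y$, and let $m_0d$ be the Bayes risk, where $m_0>0$ depends only on $B$. The information density $\mathsf i=\log(\gamma_1(Y-X)/p_0(Y))$ is a sum of i.i.d. terms, with mean $dI_0$ and variance at most $Cd$.

By symmetry, $\iota\equiv h_0$ on the cube. So Lemma A.5(ii) provides $A_0$ with distortion at most $dS(h_0)+C\log d$ under $P_0$.

Fix $b\ge4$ and draw a list $\mathcal C$ of $N=\lceil e^{dI_0-b\sqrt d}\rceil$ independent points from $P_0$. Let $X$ be uniform on this list, and let $p_{\mathcal C}$ be the resulting density of $Y$. Averaged over $\mathcal C$, the pair $(X,Y)$ has its law under $P_0$.

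*The Bayes risk is small.* Decode to the first point of $\mathcal C$ whose information density exceeds $\log N+\sqrt d$, or to any point of $\mathcal C$ if there is none. By Chebyshev's inequality and a union bound, the average error probability is at most $C/b^2+e^{-\sqrt d}$. So the expected Bayes risk is at most $Cd/b^2$ for large $d$.

*$A_0$ is nearly optimal.* Jensen's inequality over the other $N-1$ points gives

$$\mathbb E\log\frac{p_{\mathcal C}(Y)}{p_0(Y)}\le\mathbb E\log(1+e^{\mathsf i}/N)\le Cb\sqrt d .$$

The expected entropy of $p_{\mathcal C}$ is therefore at least $h_0-Cb\sqrt d$. By Lemma A.5(i) and convexity of $S$, the expected value of $D^*$ is at least $dS(h_0)-Cb\sqrt d$. So the expected excess $D(A_0)-D^*$ is at most $Cb\sqrt d$.

*The estimator fails.* Project $g$ onto the ball of radius $\sqrt{Bd}$, which cannot increase its risk. The risk given $\mathcal C$ then lies in $[0,4Bd]$ and has mean at least $m_0d$. So it is at least $m_0d/2$ with probability at least $\delta=m_0/(8B)$.

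By Markov's inequality, the Bayes risk and the excess distortion each exceed $3/\delta$ times their means with probability at most $\delta/3$. Hence some list has all three properties. Take $c_0=m_0/2$ and choose $b$ large in terms of $\varepsilon$. ∎

**Proof of Theorem 5.9.** We follow the channel-inversion idea of Weissman and Ordentlich (2005). A random ordering of the coordinates, in the spirit of Montanari (2008), takes the place of stationarity. Constants depend only on $W$.

**Step 1 (one coordinate).** Since $I(Y;A)\le\mathbb E\,\mathrm{KL}(Q(\cdot\mid Y)\|\nu)$, the hypothesis gives

$$\mathbb E\,\mathrm{KL}\bigl(\mathrm{law}(Y\mid A)\,\|\,W^{\otimes d}(\cdot\mid A)\bigr)\le\Delta.$$

Let $k=\lceil\sqrt\Delta\,d^{1/4}\rceil$, and expand this divergence by the chain rule in a uniformly random order. One of the last $k$ terms is at most $\Delta/k$.

So there is $l<k$ with the following property. Let $i$ be a uniform coordinate and $T$ a uniform $l$-subset of the other coordinates. Let $F$ consist of $i$, $T$ and the entries of $Y$ outside $T\cup\{i\}$. Then

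$$\mathbb E\,\mathrm{KL}\bigl(\mathrm{law}(Y_i\mid A,F)\,\|\,W(\cdot\mid A_i)\bigr)\le\Delta/k .$$

By Pinsker's inequality, $\mathrm{law}(A_i\mid F)W$ is within $C\sqrt{\Delta/k}$, in expected total variation, of $\mathrm{law}(Y_i\mid F)=\mathrm{law}(X_i\mid F)W$. The rows of $W$ are independent, so the same holds for $\mathrm{law}(A_i\mid F)$ and $\mathrm{law}(X_i\mid F)$. Applying Pinsker's inequality once more, the laws of $(F,Y_i,A_i)$ and $(F,Y_i,X_i)$ are within $C\sqrt{\Delta/k}$ in total variation.

**Step 2 (hiding $T$ changes little).** Obtain $\widetilde Y$ from $Y$ by replacing the entries in $T$ with uniform symbols. Given $(X,i)$, the $\chi^2$ divergence of the law of $\widetilde Y$ from that of $Y$ is at most

$$\mathbb E\,C^{|T\cap T'|}-1\le e^{Cl^2/(d-1)}-1\le C'k^2/d,$$

where $T'$ is an independent copy of $T$.

Let $\phi(Y)=\mathrm{law}(X_i\mid i,Y)$ and $\psi=\mathrm{law}(X_i\mid F,Y_i)$, viewed as vectors. Let $\mathbf e$ be the indicator vector of $X_i$. Since $\phi(\widetilde Y)$ is a randomised function of $(F,Y_i)$,

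$$\mathbb E\|\phi-\psi\|^2=\mathbb E\|\mathbf e-\psi\|^2-\mathbb E\|\mathbf e-\phi(Y)\|^2\le\mathbb E\|\mathbf e-\phi(\widetilde Y)\|^2-\mathbb E\|\mathbf e-\phi(Y)\|^2\le Ck/\sqrt d .$$

**Step 3 (collecting the errors).** Given $Y$, the vectors $X$ and $A$ are independent. So

$$\mathbb E\,\ell(X_i,A_i)=\mathbb E\sum_x\phi_x\,\ell(x,A_i).$$

Replace $\phi$ by $\psi$ using Step 2, then $A_i$ by $X_i$ using Step 1, and then $\psi$ by $\phi$. The result is $\mathbb E\,\ell(X_i',X_i)=\mathbb E\,\ell(X_i,X_i')$. The total error is at most

$$C\sqrt{\Delta/k}+C(k/\sqrt d)^{1/2}\le C(\Delta/\sqrt d)^{1/4}.\qquad∎$$
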